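# The Complexity of Reward Structures in Turn-Based Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which restrictions on rewards make stationary Nash equilibria (NE) of discounted turn-based stochastic games tractable. We consider games in which each player controls one state, rewards depend only on the current state and lie in a fixed finite set, and transitions are arbitrary and may end the game.

First, we prove a dichotomy for all classes of reward matrices that are closed under relabeling and deleting players. Suppose that each matrix in the class has rank at most one after boundedly many rows are removed, or is diagonal with at most two entries of the minority sign. Then an $\epsilon$-NE can be computed in time polynomial in the size of the game, $1/\epsilon$ and $1/(1-\gamma)$. For every other such class the problem is PPAD-complete, already for discount factor $\gamma=1/2$ and inverse-polynomial $\epsilon$.

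Second, at inverse-polynomial accuracy, this settles the question of Jin, Muthukumar and Sidford on localized rewards of mixed sign. Three players of the minority sign already make the problem hard.

Third, we prove a threshold for min-max optimization of a quadratic over a box. At inverse-polynomial accuracy, finding a stationary point takes polynomial time with one maximizing variable and is PPAD-complete with two.

## 1 Introduction

Turn-based stochastic games (TBSGs) model players who take turns steering a Markov chain, each for her own discounted reward. They contain Markov decision processes and are a basic model in multi-agent reinforcement learning. A stationary NE always exists [Fin64], but approximating one is PPAD-complete [JMS23, DGZ23]. Efficient algorithms therefore need additional structure.

Two kinds of reward structure are known to help regardless of the transitions. In the first, everyone maximizes or minimizes one common reward, and Shapley's value iteration applies [Sha53]. The second was found by Jin, Muthukumar and Sidford [JMS23]: each player controls one state, is rewarded only there, and all rewards have the same sign. Those authors asked which conditions on rewards admit polynomial-time algorithms. In particular, they left open the complexity of mixed NE when localized rewards have both signs.

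We answer the general question in the following setting. Player $i$ controls state $i$ and receives $R_{ij}$ whenever play is at state $j$. The entries of $R$ come from a fixed finite set. Transitions are unrestricted and may end the game. A *reward structure* is a class of such matrices closed under relabeling and deleting players. Games in which a player controls several states correspond to matrices with repeated rows.

**Departures from a common reward:** Shapley's class is robust. Any fixed number of players may have arbitrary rewards, and an $\epsilon$-NE can still be computed in time polynomial in the game size, $1/\epsilon$ and $1/(1-\gamma)$.

**Departures from localized rewards:** The localized class is fragile. One player who cares about a state other than her own makes it PPAD-hard. Call a localized player of the minority sign a *dissenter*. Two dissenters can be accommodated, while three make the problem PPAD-hard.

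**All other reward structures:** Every structure not covered by these two algorithms is PPAD-complete at inverse-polynomial accuracy. Table 1 summarizes the classification.

| Reward matrices | Complexity of $\epsilon$-NE |
|---|---|
| All but $O(1)$ rows on one line through the origin | Polynomial (Proposition 1) |
| Diagonal, at most two dissenters | Polynomial (Proposition 2) |
| Diagonal, three dissenters | PPAD-complete (Proposition 5) |
| Any structure not covered by the first two rows together | PPAD-complete (Theorem 1) |

*Table 1: Both $1/\epsilon$ and $1/(1-\gamma)$ are polynomially bounded.*

**Summary and additional implications:** The case of three dissenters needs a new result in optimization. Min-max optimization over a box was recently shown to be PPAD-hard [BC26], even for quadratics [BCCH26, APSY26]. Those reductions use polynomially many maximizing variables. We show that two suffice, still at inverse-polynomial accuracy, and that the problem with one is tractable.

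Our classification concerns inverse-polynomial accuracy. We do not classify constant accuracy or exact computation.

**Paper organization:** Section 2 gives definitions, Section 3 states the results and explains the techniques, and Section 4 discusses related work. Section 5 develops common tools. Sections 6, 7 and 8 contain the algorithms, the min-max lower bound and the hardness results for games.

## 2 Preliminaries

**Turn-based stochastic games.** There are $n$ states and $n$ players. At state $i$, player $i$ picks an action $a\in\mathcal A_i$. Play moves to state $j$ with probability $p_{i,a}(j)$, and with the remaining probability the game ends. Equivalently, it enters an absorbing state with zero rewards. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. We write $R_i$ for row $i$ of $R$, viewed as a vector.

**Strategies and equilibria.** A stationary strategy $\pi$ consists of a distribution $\pi_i$ on each $\mathcal A_i$. Functions of an action are extended linearly to distributions. Let $P^\pi$ have rows $p_{i,\pi_i}$, and define
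$$V_i^\pi:=(I-\gamma P^\pi)^{-1}R_i,\qquad Q_i^\pi(a):=R_{ii}+\gamma\,p_{i,a}\cdot V_i^\pi .$$
As in [JMS23], player $i$'s utility is $V_i^\pi(i)$. In an *$\epsilon$-NE*, no player can raise her utility by more than $\epsilon$. Her *regret* is $\max_aQ_i^\pi(a)-V_i^\pi(i)$.

**Reward structures.** Fix a finite set $\Sigma$ of rationals. After scaling, we assume that they are integers.

**Definition 1.** A *reward structure* $\mathcal R$ is a class of square matrices over $\Sigma$ that is closed under simultaneous permutations of rows and columns and under taking principal submatrices.

- A matrix is *$k$-collinear* if all but at most $k$ of its rows lie on one line through the origin.
- Player $i$ is *local* if $R_i$ is a nonzero multiple of the unit vector $e_i$.
- The number of *dissenters* of a diagonal matrix is the smaller of its numbers of positive and negative entries.

The problem $\mathrm{NE}(\mathcal R)$ asks for an $\epsilon$-NE of a given game with $R\in\mathcal R$. Upper bounds on $H$ and $1/\epsilon$ are given in unary.

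**Min-max optimization.** Let $f$ be differentiable on a product $X\times Y$ of polytopes, where $x$ minimizes and $y$ maximizes. A point $(x,y)$ is *$\epsilon$-stationary* if
$$\nabla_xf\cdot(x'-x)\ge-\epsilon\quad\text{and}\quad\nabla_yf\cdot(y'-y)\le\epsilon\qquad\text{for all }x'\in X,\ y'\in Y.$$
We use the same term when there is no $y$.

**Known complexity results.** An $\mathsf{EndOfALine}$ instance consists of circuits $\mathsf S,\mathsf P:\{0,1\}^k\to\{0,1\}^k$ with $\mathsf P(0)=0\ne\mathsf S(0)$. A solution is a vertex $v$ with $\mathsf P(\mathsf S(v))\ne v$, or with $\mathsf S(\mathsf P(v))\ne v\ne0$. We use four facts.

- **(F1)** $\mathrm{NE}(\mathcal R)$ is in PPAD [JMS23]. So is finding an $\epsilon$-stationary point of a quadratic over a box [DSZ21].
- **(F2)** $\mathsf{EndOfALine}$ is PPAD-hard even for constant-depth circuits of unbounded fan-in [Rub16, Section 3].
- **(F3)** For some constant accuracy, approximate NE of bipartite two-action polymatrix games with bounded payoffs is PPAD-hard [DFHM24].
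- **(F4)** Given $A\in[0,1]^{m\times m}$, it is PPAD-hard to find a distribution $y$ with $\max_a(Ay)_a-y^\top Ay\le1/\mathrm{poly}(m)$. This follows from [CDT09] by the standard symmetrization.

**Conventions.** We write $\mathrm{poly}$ for a polynomial bound in the input size and the parameters chosen so far. All parameters are polynomial or inverse polynomial. An error is *negligible* if later parameters can make it smaller than any prescribed inverse polynomial.

We fix a smooth step function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Since $\chi''$ is bounded,
$$\chi'=O\big(\sqrt{\min(\chi,1-\chi)}\big).\tag{1}$$

## 3 Overview of results and techniques

### 3.1 The classification

**Theorem 1 (Dichotomy).** *Let $\mathcal R$ be a reward structure. Suppose that, for some $k$, every $R\in\mathcal R$ is $k$-collinear or is diagonal with at most two dissenters. Then $\mathrm{NE}(\mathcal R)$ is solvable in polynomial time. If there is no such $k$, then $\mathrm{NE}(\mathcal R)$ is PPAD-complete, even for $\gamma=1/2$.*

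A Ramsey argument shows that every structure of the second kind contains one of three patterns at all sizes. When transition probabilities are small, a TBSG is close to a polymatrix game. Two of the patterns then simulate known hard games. The third is the diagonal pattern with three dissenters.

### 3.2 Localized rewards

**Theorem 2 (Threshold for dissenters).** *For diagonal reward matrices with at most two dissenters, an $\epsilon$-NE can be computed in time polynomial in the game size, $H$ and $1/\epsilon$. With three dissenters the problem is PPAD-complete, even for $\gamma=1/2$, diagonal entries $\pm1$ and inverse-polynomial $\epsilon$.*

Positive players minimize the potential $\log\det(I-\gamma P^\pi)$ of [JMS23], and negative players maximize it. Two dissenters interact only through the discounted probabilities of reaching each other. We replace them by these two numbers. This gives a minimization problem whose spurious stationary points lie in two known regions. A search along the boundary between the basins of those regions finds an equilibrium.

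Each pair of dissenters supplies one product of maximizing variables. Three dissenters can therefore simulate any quadratic with two maximizing variables.

### 3.3 Min-max optimization with few maximizing variables

**Theorem 3 (Threshold for min-max optimization).** *Given a quadratic $f$ on $[0,1]^N\times[0,1]^d$ with coefficients in $[-1,1]$, and $1/\epsilon$ in unary, finding an $\epsilon$-stationary point takes polynomial time for $d=1$. It is PPAD-complete for $d=2$.*

An $\mathsf{EndOfALine}$ path may be exponentially long. A polynomially bounded function cannot keep decreasing along it at an inverse-polynomial rate. We overcome this with a *motor*: a function $G(s;\cdot)$ that is periodic in $s$, yet has $\partial_sG\le-1$ at every stationary point of its other variables that does not reveal a solution.

The motor uses a planar vector field whose zeros are hard to find. Planarity is what limits the maximizer to two variables. Such a field needs exponentially fine resolution, so the minimizer stores its argument as a continuous Gray code. A penalty enforces the code during part of each period and releases it during the rest. A single motor then drives all paths of the instance.

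## 4 Related work

**General-sum stochastic games.** Hardness of stationary NE in TBSGs was proved in [JMS23] and, for two players, in [DGZ23]. Hansen and Nie [HN25] simplified the reduction and placed exact two-player equilibria in PPAD. These reductions choose the rewards freely, whereas ours must use whatever matrices the class provides. A potential related to that of [JMS23] appears for stationary distributions in [CQS22].

**Min-max optimization and team games.** Inverse-polynomial accuracy is tractable when the objective is concave for the maximizer [OLR21], and for a team facing one adversary [AKP+23]. Bernasconi and Castiglioni [BC26] proved hardness over boxes. It extends to quadratics and to games between two teams of two players [BCCH26, APSY26]. There the teammates interact through large payoff matrices, which two dissenters cannot do.

Together with our Lemma 3, those results would already give hardness with unboundedly many dissenters. They do not reach a bounded number. In total dimension two, min-max optimization is CLS-hard at high precision [KPSZ26].

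**Techniques we build on.**

- The coupling $\langle B,y-x\rangle+M\|y-x\|^2$, and the use of an inner and an outer hard instance, come from [BC26].
- The planar field and its sampling follow [CD09, DGP09], and the tubes around paths follow [HPV89].
- Lemma 5 combines back-propagation through penalties [FGHS24], Fenchel penalties [GAE20] and the staircase gadget of [BCCH26].
- Copying variables through an opponent is due to [HMN25].
- Lemma 4 analyzes the numerical method known as edge tracking [SYE06].

## 5 Foundational properties

### 5.1 Regret and the potential

The first two lemmas restate observations of [JMS23] in the form we need.

**Lemma 1.** *The most a player can gain by deviating lies between her regret and $H$ times her regret.*

*Proof.* If $\pi'$ differs from $\pi$ only at state $i$, then
$$V_i^{\pi'}-V_i^\pi=\big(Q_i^\pi(\pi_i')-V_i^\pi(i)\big)\,(I-\gamma P^{\pi'})^{-1}e_i.$$
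The diagonal entries of the inverse lie in $[1,H]$. ∎

We therefore work with regrets throughout.

**Lemma 2.** *Let $R$ be diagonal and $\Phi(\pi):=\log\det(I-\gamma P^\pi)$. Then $Q_i^\pi(a)=R_{ii}\big(1-\partial\Phi/\partial\pi_i(a)\big)$.*

*Proof.* Jacobi's formula gives $\partial\Phi/\partial\pi_i(a)=-\gamma\,p_{i,a}\cdot(I-\gamma P^\pi)^{-1}e_i$, and $R_i=R_{ii}e_i$. ∎

### 5.2 Games with small transition probabilities

If every $p_{i,a}$ has total mass at most $\delta\le1/2$, the Neumann series gives
$$Q_i^\pi(a)=R_{ii}+\gamma\,p_{i,a}\cdot R_i+\gamma^2\sum_jp_{i,a}(j)\,\big(p_{j,\pi_j}\cdot R_i\big)+O(\delta^3).\tag{2}$$
A state is *passive* if it has one action, which ends the game. A TBSG *simulates* given payoff functions if each $Q_i^\pi(a)$ equals the payoff of $a$ after multiplication by a positive polynomial factor, up to a negligible error and a term independent of $a$. A sufficiently accurate NE then has negligible regret for the simulated payoffs.

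**Lemma 3.** *Let $L$ be a set of local players. Optionally, let $o\ne c$ be two further states with $R_{oc}\ne0$. Let $\ell_{ij}$, for $i,j\in L\cup\{o\}$, and $b_i$, for $i\in L$, be polynomially bounded functions on $\mathcal A_i$. In polynomial time one can choose transitions that, with $\gamma=1/2$, simulate the payoffs*
$$\operatorname{sgn}(R_{ii})\Big[\ell_{ii}(a)+\sum_{j\ne i}\ell_{ij}(a)\,\ell_{ji}(\pi_j)\Big]\quad\text{for }i\in L,\qquad\sum_{j\in L}\ell_{oj}(a)\,b_j(\pi_j)\quad\text{for }o.$$

*Proof.* Adding a constant to $\ell_{ij}$ changes $i$'s payoff by a term independent of her action. For a local $j\ne i$, the effect on $j$'s payoff can be absorbed into $\ell_{jj}$. So assume that all $\ell_{ij}$ are nonnegative.

Make the states outside $L\cup\{o\}$ passive. Set $p_{i,a}(j)=\delta\ell_{ij}(a)$ for $j\ne i$, and $p_{i,a}(i)=\gamma\delta^2\ell_{ii}(a)$ for $i\in L$. By (2), a local player's $Q$-value is $R_{ii}$ plus $R_{ii}\gamma^2\delta^2$ times the bracket, up to $\delta^3\mathrm{poly}$. This remains true if mass at most $\delta\,\mathrm{poly}$ is added on $c$.

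Since $R_{oc}\ne0$, nonnegative mass on $c$ lets us prescribe $p_{i,a}\cdot R_o$ up to a constant independent of $a$. For $j\in L$, arrange that $p_{j,a}\cdot R_o=\delta(b_j(a)+\kappa_j)$ for some constant $\kappa_j$. Then arrange that $p_{o,a}\cdot R_o+\gamma\delta^2\sum_{j\in L}\ell_{oj}(a)\kappa_j$ does not depend on $a$. Now (2) gives the payoff of $o$. Finally, take $\delta$ small. ∎

### 5.3 Finding a stationary point between two traps

Let $X$ be a product of simplices and intervals, of polynomial diameter. Let $F$ and $\nabla F$ be efficiently approximable and $L$-Lipschitz on $X$, with $L=\mathrm{poly}$. Write
$$\Gamma(z):=\operatorname{Proj}_X\big(z-\nabla F(z)/L\big).$$
A set $C\subseteq X$ is a *trap* if, for some inverse polynomial $\zeta_0$ and every $z\in C$, all points of $X$ within $\zeta_0$ of $\Gamma(z)$ lie in $C$.

**Lemma 4.** *Let $C_+$ and $C_-$ be disjoint traps, each given with a point and an efficient membership test. In polynomial time one can find a point outside both traps that is stationary for minimizing $F$, to any inverse-polynomial accuracy.*

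*Proof.* A point with $\|\Gamma(z)-z\|\le2\epsilon$ is $\epsilon\,\mathrm{poly}$-stationary. The map $\Gamma$ is $2$-Lipschitz and satisfies $F(\Gamma z)\le F(z)-\frac L2\|\Gamma z-z\|^2$.

Put $\zeta=\min(\epsilon^2/80,\zeta_0/3)$. Let $T:X\to X$ be a deterministic approximation of $\Gamma$ within $\zeta$, with values on a fixed rational grid. If we ever meet a point outside the traps with $\|Tz-z\|\le\epsilon$, we output it. Every other point outside the traps satisfies
$$F(Tz)\le F(z)-L\epsilon^2/8+L\zeta.\tag{3}$$
So, unless we stop, the $T$-orbit of any point enters a trap within polynomially many steps. Label the point $+$ or $-$ accordingly. Labels can be computed in polynomial time and are preserved by $T$.

By bisection, find points $z_+,z_-$ with opposite labels at distance at most $\zeta$. Neither lies in a trap. Indeed, if $z_+\in C_+$, then $Tz_-$ is within $3\zeta$ of $\Gamma z_+$, so it lies in $C_+$ and has the wrong label. The other case is symmetric.

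Apply $T$ to both points. Their distance becomes at most $4\zeta$, and two bisections give a new pair with opposite labels at distance at most $\zeta$. By (3), this round lowers $F(z_+)$ by at least $L\epsilon^2/8-5L\zeta\ge L\epsilon^2/16$. Hence we stop after polynomially many rounds. ∎

## 6 Efficient algorithms

Let $A\ge2$ bound the number of actions of each player. The *softmax* at temperature $\tau$ weights an action of score $q$ in proportion to $e^{q/\tau}$. Its expected score is within $\tau\log A$ of the maximum.

### 6.1 Nearly collinear rewards

**Proposition 1.** *For fixed $k$, an $\epsilon$-NE of a game with $k$-collinear rewards can be computed in polynomial time.*

*Proof.* Let $O$ be the set of exceptional players, and write $R_i=c_iw$ for $i\notin O$. We may take $w$ to be a row of $R$ or zero, so the $c_i$ are bounded. We guess a vector $y$ that lists the values at the states of $O$ for the reward $w$ and for each $R_i$ with $i\in O$. It ranges over a cube of side $O(H)$ and dimension at most $k^2+k$.

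Define a strategy $\pi(y)$ by treating the states of $O$ as terminal, with the guessed values as payoffs.

1. Let $W$ be the value of the zero-sum game with reward $w$, in which players with $c_i\ge0$ maximize and the others minimize. Each $i\notin O$ plays the softmax of $\pm\gamma\,p_{i,a}\cdot W$, with her sign.
2. For $i\in O$, let $W_i$ be the value of $R_i$ under these policies. Player $i$ plays the softmax of $\gamma\,p_{i,a}\cdot W_i$.

Let $y'$ list the true values of $\pi(y)$ at the states of $O$. The vector $W$ is $1$-Lipschitz in $y$ and can be approximated by value iteration [Sha53]. So $y\mapsto y'$ is an efficiently approximable, $\mathrm{poly}$-Lipschitz self-map of the cube. By Brouwer's theorem, grid search finds $y$ with $\|y-y'\|_\infty\le\tau$ in polynomial time.

For this $y$, each $W_i$ is within $\tau$ of $V_i^{\pi(y)}$. Outside $O$, the vector $W$ satisfies the evaluation equations of $\pi(y)$ up to $\tau\log A$. It is therefore within $\tau+H\tau\log A$ of the true value for $w$. All regrets are thus $O(H\tau\log A)$. ∎

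### 6.2 Localized rewards with two dissenters

**Proposition 2.** *If $R$ is diagonal with at most two dissenters, an $\epsilon$-NE can be computed in polynomial time.*

*Proof.* Let $\sigma\in\{\pm1\}$ be the majority sign, and count players with zero reward in the majority. After adding isolated states, we may assume that players $1$ and $2$ are exactly those of sign $-\sigma$. Let $x$ collect the other policies. By Lemma 2, we need an approximately stationary point of $\sigma\Phi$ at which $x$ minimizes and $\pi_1,\pi_2$ maximize.

**Separating the dissenters.** For $i,j\in\{1,2\}$, let $q_{ij}$ be the discounted probability that, after a move at state $i$, the next visit to $\{1,2\}$ is at $j$. It depends only on $x$ and $\pi_i$, and it is linear in $\pi_i$. Also $q_{i1}+q_{i2}\le\gamma$, so
$$\rho_1:=\frac{q_{12}}{1-q_{11}}\quad\text{and}\quad\rho_2:=\frac{q_{21}}{1-q_{22}}$$
lie in $[0,\gamma]$. Let $D(x)$ be the principal minor of $I-\gamma P^\pi$ on the majority states. The Schur complement formula gives
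$$e^\Phi=D\,(1-q_{11})(1-q_{22})(1-\rho_1\rho_2).\tag{4}$$

Put $\Delta=1/(4H)$, and introduce variables $u,v\in[-\gamma-2\Delta,\gamma+2\Delta]$. Define
$$L_1:=1-q_{11}-q_{12}v,\qquad L_2:=1-q_{22}-q_{21}u,\qquad\Psi:=\log\frac{D\,L_1L_2}{1-uv}.$$
Both $L_i$ lie in $[1/H,2]$. Expanding the products gives
$$\Psi=\Phi+\log\Big(1+\frac{(u-\rho_1)(v-\rho_2)}{(1-uv)(1-\rho_1\rho_2)}\Big),\tag{5}$$
$$\partial_u\Psi=\frac{v-\rho_2}{(1-uv)(1-\rho_2u)},\qquad\partial_v\Psi=\frac{u-\rho_1}{(1-uv)(1-\rho_1v)}.\tag{6}$$

**Eliminating the dissenters.** Write $L_i(a)$ for $L_i$ at the pure action $a$, and set
$$F(x,u,v):=\sigma\log\frac{D}{1-uv}+\sum_{i=1,2}\tau\log\sum_{a\in\mathcal A_i}L_i(a)^{\sigma/\tau}.$$
Its first and second derivatives are polynomially bounded. At a given point, let $\lambda_i$ be the softmax of the scores $\sigma\log L_i(a)$. Choose $\pi_i(a)$ proportional to $\lambda_i(a)/L_i(a)$. With $\pi_1,\pi_2$ held fixed,
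$$\nabla\log L_i(\pi_i)=\sum_a\lambda_i(a)\nabla\log L_i(a),$$
so $\nabla F=\sigma\nabla\Psi$ at that point. Moreover $\pi_i\le2H\lambda_i$, so $\pi_i$ maximizes $\sigma L_i$ up to $4H\tau\log A$.

**The traps.** Let
$$C_\pm:=\{\pm u>\gamma+\Delta\ \text{ and }\ \mp\sigma v>\gamma+\Delta\}.$$
By (6), if $|u|>\gamma+\Delta$, then $\partial_vF$ has the sign of $\sigma u$ and magnitude at least $\Delta/4$. The same holds with $u$ and $v$ exchanged. In $C_\pm$, gradient descent therefore pushes both variables outward, so these sets are traps.

Lemma 4 gives an approximately stationary point outside them. If $|u|>\gamma+\Delta$ there, then $v$ is negligibly far from its endpoint with the sign of $-\sigma u$. The point would then lie in a trap. So $|u|\le\gamma+\Delta$, and likewise $|v|\le\gamma+\Delta$. Both variables can move by $\Delta$ in either direction. By (6), $u-\rho_1$ and $v-\rho_2$ are negligible.

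By (5), $\nabla_xF$ now differs negligibly from $\sigma\nabla_x\Phi$. This gives the condition for the majority. By (4), $e^\Phi$ equals $D(1-q_{22})L_1$ evaluated at $v=\rho_2$. This expression is affine in $\pi_1$, and $\pi_1$ nearly maximizes $\sigma L_1$. Since $L_1\ge1/H$, the condition for player $1$ follows. Player $2$ is symmetric. ∎

### 6.3 One maximizing variable

**Proposition 3.** *The case $d=1$ of Theorem 3 is solvable in polynomial time.*

*Proof.* Minimize $F=f(x,y)-K\operatorname{dist}(y,[0,1])^2$ over $x\in[0,1]^N$ and $y\in[-1,2]$. For large $K$, the sets $\{y>3/2\}$ and $\{y<-1/2\}$ are traps. At the point given by Lemma 4, $\partial_yF$ is negligible, so $y$ is within $\mathrm{poly}/K$ of $[0,1]$. Up to negligible error, $\partial_yf$ is zero if $y\in[0,1]$, nonnegative if $y>1$, and nonpositive if $y<0$. Clipping $y$ to $[0,1]$ gives the required point. ∎

## 7 Hardness of min-max optimization with two maximizing variables

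**Proposition 4.** *The case $d=2$ of Theorem 3 is PPAD-hard.*

Together with Proposition 3 and (F1), this proves Theorem 3. Throughout the section we fix a constant-depth $\mathsf{EndOfALine}$ instance on $k$ bits, as in (F2).

### 7.1 From shallow functions to quadratics

A function on a polynomially bounded box is *shallow* if it is computed by a polynomial-size, constant-depth circuit of the following kind. Each gate computes $\varphi(\ell)$, where $\ell$ is affine in the inputs and earlier gates, and $\varphi\in C^2(\mathbb R)$ is efficiently approximable. The output is an affine form $\ell_{\rm out}$. All coefficients, and $\varphi(0)$, $\varphi'$ and $\varphi''$, are polynomially bounded.

Sums of polynomially many shallow functions of bounded depth are shallow. So are products of two, since a product is a difference of squares. A constant-depth Boolean circuit has a shallow extension: use $\chi(\sum z_i)$ for OR and $1-z$ for NOT. Parity is available as $(1-\cos(\pi\sum z_i))/2$.

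**Lemma 5.** *Finding an approximately stationary point of a shallow function reduces to the same problem for a quadratic with the same maximizing variables. Both accuracies are inverse polynomial.*

*Proof.* **Step 1: removing the circuit.** Add a large multiple of the identity to each $\varphi$, and subtract the corresponding affine form wherever that gate is used. We may then assume $1\le\varphi'\le K$ for some $K=\mathrm{poly}$.

Give each gate $g$ a minimizing variable $z_g$, and regard the forms $\ell_g$ as functions of these variables. In order of depth, choose an interval for $z_g$ that contains every possible value of $\varphi_g(\ell_g)$ with margin $2$. Define
$$F:=\ell_{\rm out}+W\sum_g\Big(\int_0^{z_g}\varphi_g^{-1}+\int_0^{\ell_g}\varphi_g-z_g\ell_g\Big),\qquad\lambda_g:=W\big(\ell_g-\varphi_g^{-1}(z_g)\big).$$
The term of gate $g$ has derivative $-\lambda_g$ in $z_g$. Its derivative in $\ell_g$ is $\varphi_g'(\tilde\ell_g)\lambda_g$ for some $\tilde\ell_g$ between $\ell_g$ and $\varphi_g^{-1}(z_g)$. Hence
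$$\frac{\partial F}{\partial z_g}=-\lambda_g+\frac{\partial\ell_{\rm out}}{\partial z_g}+\sum_h\frac{\partial\ell_h}{\partial z_g}\varphi_h'(\tilde\ell_h)\lambda_h.\tag{7}$$

Consider an $\epsilon$-stationary point with $\epsilon\le1$, and proceed from the last layer to the first. Suppose that the $\lambda_h$ of later layers have a polynomial bound independent of $W$. If $z_g$ were within $1$ of an endpoint, then $|\lambda_g|\ge W/K$, and moving $z_g$ inward would violate stationarity for large $W$. So (7) has magnitude at most $\epsilon$, and $\lambda_g$ has such a bound too.

Thus $|z_g-\varphi_g(\ell_g)|\le\mathrm{poly}/W$ for all $g$. As the depth is constant, every $z_g$ and $\tilde\ell_g$ is within $\mathrm{poly}/W$ of its value in the circuit. Equation (7) then says that the $\lambda_g$ satisfy the chain rule for $\partial f/\partial z_g$, up to negligible error. Therefore $F$ and $f$ have negligibly different gradients in the original variables.

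**Step 2: removing univariate functions.** The function $F$ is a quadratic plus terms $\psi(\ell)$, where $\ell$ is affine and $|\psi''|\le K'=\mathrm{poly}$. The function $h(\ell):=K'\ell-\psi'(\ell)$ is nondecreasing and $2K'$-Lipschitz. Cover the range of $\ell$ by a grid $t_0<t_1<\cdots$ of mesh $\zeta$, and let $w_j=h(t_j)-h(t_{j-1})$. Replace $\psi(\ell)$ by
$$\tfrac12K'\ell^2-h(t_0)\ell-\sum_{j\ge1}w_j\xi_j(\ell-t_j),$$
with new minimizing variables $\xi_j\in[0,1]$.

Let $\xi_j^*=\mathbf 1[\ell\ge t_j]$. At an $\epsilon'$-stationary point, $\sum_jw_j|\xi_j-\xi_j^*|\,|\ell-t_j|\le\epsilon'$. At most two grid points are closer than $\zeta$ to $\ell$. So the derivative of the replacement in $\ell$ is $\psi'(\ell)+O(K'\zeta+\epsilon'/\zeta)$.

Choose $\zeta$ and then $\epsilon'$ small. Finally, rescale the box and the objective, and round the coefficients. ∎

We also need a smooth maximum. For any inverse polynomial $\kappa$, there is a shallow function within $\kappa$ of $\max_ia_i$ whose partial derivatives are nonnegative, sum to at least $1/2$, and vanish for arguments more than $\kappa$ below the maximum.

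To construct it, suppose $|a_i|\le M-1$ and consider
$$-M+\int_{-M}^M\chi\Big(\sum_i\chi\big(2(a_i-t)/\kappa\big)\Big)\,dt.$$
This is within $\kappa/2$ of the maximum. It commutes with adding a small constant to all arguments, so its partial derivatives sum to one. The partial derivatives of the integrand have the required sign and support. A fine Riemann sum therefore has all the stated properties. A smooth minimum is defined symmetrically.

### 7.2 A planar field

**Lemma 6.** *For $m=k+11$, there is a constant-depth circuit that assigns a unit vector $b(p)$, from a fixed finite set, to each $p\in\{0,\dots,2^m-1\}^2$, such that:*

1. *$b_j(p)\ge0.7$ if $p_j=0$, and $b_j(p)\le-0.7$ if $p_j=2^m-1$;*
2. *a unit grid square with two corner values more than $0.1$ apart yields an $\mathsf{EndOfALine}$ solution.*

*Proof.* Begin with the lattice $\{0,\dots,2^k\}^2$. At a point $p$, place the vector whose $j$th coordinate is $1/\sqrt2$ if $p_j=0$ and $-1/\sqrt2$ otherwise. Label each oriented lattice edge by the shortest rotation between its endpoint vectors. The counterclockwise sum of labels is $2\pi$ around cell $(0,0)$ and zero around all other cells.

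For each arc $u\to v$, meaning $\mathsf S(u)=v\ne u$ and $\mathsf P(v)=u$, draw a route through the cells. It runs along row $u$ from $(u,u)$ to $(v,u)$, and then along column $v$ to $(v,v)$. Whenever it leaves a cell, subtract $2\pi$ from the label of the side it crosses, oriented counterclockwise around that cell.

Each side is crossed at most once, and no outer side is crossed. Each route moves circulation $2\pi$ from its first cell to its last. Nonzero circulation therefore remains only at cells $(v,v)$ for which $v$ is a solution.

Along each edge, rotate the vector uniformly through the edge's label. In a cell of circulation zero, the labels define real angles at the four corners, and we interpolate these bilinearly. In the interiors of the other cells, use a constant vector.

Refine the lattice by a factor of $2^{10}$, and extend it to the required size by repeating its last row and column. Labels have magnitude at most $5\pi/2$, and $5\pi/2^{10}<0.1$, which gives property 2. Property 1 holds because the outer labels were not changed. Evaluating $b$ takes boundedly many comparisons and calls to $\mathsf S$ and $\mathsf P$, followed by a lookup in a fixed table. ∎

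### 7.3 A penalty for the Gray code

The reflected Gray code is a Hamiltonian path on the words $(g_m,\dots,g_1)\in\{0,1\}^m$. It starts at $0\cdots0$ and ends at $10\cdots0$. It contains every edge in direction $1$. It contains an edge in direction $i>1$ exactly when $(g_{i-1},\dots,g_1)=(1,0,\dots,0)$. The binary digits of a word's position are its prefix parities.

Let $x\in[-1,1]$, $g\in[0,1]^m$ and $\delta\le1/8$. We define constraints $c\in\{1,\dots,m,-,+\}$, each with a *rank*, a *trigger* $T_c$ and a *distance* $D_c$.

- Constraint $i$ has rank $i$ and trigger $\min(g_i,1-g_i)$. Its distance is the $\ell_1$ distance from $(g_{i-1},\dots,g_1)$ to $(1,0,\dots,0)$, with $D_1=0$.
- Constraints $-$ and $+$ have rank $m+1$ and triggers $-x/\delta-1$ and $x/\delta-1$. Their distances are the $\ell_1$ distances from $g$ to the first and the last word, respectively.

Each $D_c$ is affine on the cube. Define
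$$a_c:=\min\big(20m\,T_c,\ 40m\,D_c,\ 2\operatorname{rank}(c)+D_c/m\big),\qquad U_0:=\max_ca_c.$$
Then $0\le U_0\le2m+3$, and each $a_c$ is a minimum of at most four affine *pieces*. Let $U$ be the shallow function obtained by using smooth maxima and minima with parameter $\kappa$. It satisfies $|U-U_0|\le2\kappa$.

**Lemma 7.** *Let $20\kappa\le\eta\le1/100$.*

1. *If $U_0\le\eta$, then $g$ is within $\ell_\infty$ distance $\eta$ of an edge of the path. If also $x\le-2\delta$ or $x\ge2\delta$, then $g$ is within $\eta$ of the first or the last word, respectively.*
2. *If $U_0>\eta$, there is a feasible point $(x',g')$ with $|x'-x|\le\delta$ such that $\nabla U\cdot(x'-x,\,g'-g)\le-\eta/(320m^2)$.*

*Proof.* If $U_0\le\eta$, then every constraint has $T_c\le\eta$ or $D_c\le\eta$. Apply this to the highest $i$ with $T_i>\eta$, if there is one, and to the constraints $\pm$. This proves part 1.

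For part 2, $\nabla U$ is a nonnegative combination of gradients of pieces, with total weight at least $1/4$. Call a piece of positive weight, and its constraint, *active*. An active piece has value at most $U_0+\kappa$. An active constraint has $a_c\ge U_0-3\kappa\ge\eta/2$. In particular, at most one of the constraints $\pm$ is active.

Suppose that a piece involving $D_c$ is active. We claim that no constraint $i$ of lower rank is active.

- If the piece is $2\operatorname{rank}(c)+D_c/m$, then $a_i\le2\operatorname{rank}(c)-1\le U_0+\kappa-1$.
- If the piece is $40mD_c$, then $T_i\le D_c$ gives $a_i\le(U_0+\kappa)/2$.

Both bounds are below $U_0-3\kappa$, which proves the claim.

So at most one constraint has an active distance piece. Send the coordinates that its distance measures to their target. For each active trigger piece, send $g_i$ to the nearer endpoint, or move $x$ by $\delta$ toward zero. An active trigger piece has $T_c\le(2m+4)/(20m)<1/2$, so the nearer endpoint is well defined. By the claim, these moves involve different variables.

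Each active piece decreases by at least $\eta/(80m^2)$. Multiplying by the total weight proves part 2. ∎

Now take two copies $(x_1,g^1)$ and $(x_2,g^2)$, and write $g=(g^1,g^2)$. Compose Gray decoding with the circuit of Lemma 6 and take a shallow extension. Smoothly clip its coordinates outside $[-1,1]$ so that its norm is at most $2$. For $l=0,\dots,99$, evaluate it after applying $t\mapsto\chi(200t-50-l)$ to every coordinate of $g$. Let $B(g)$ be the average of these 100 samples.

Suppose that $U_0\le1/100$ for both copies. By Lemma 7, at most two samples have a non-Boolean input. The others are values of $b$ at corners of one grid square. So, unless this square yields a solution, Lemma 6 gives
$$\tfrac12\le\|B\|\le2,\qquad\text{and}\qquad x_jB_j\le0\ \text{ whenever }|x_j|\ge2\delta.\tag{8}$$

### 7.4 The motor

**Lemma 8.** *There are a shallow function $G(s;x,g,y)$, with period $1$ in $s$, and an inverse polynomial $\epsilon_0$ with the following property. Let $x\in[-1,1]^2$ and $g$ minimize, and let $y\in[-1,1]^2$ maximize. For every $s$, each $\epsilon_0$-stationary point of $G(s;\cdot)$ either yields an $\mathsf{EndOfALine}$ solution or satisfies $\partial_sG\le-1$.*

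*Proof.* Put $d=y-x$ and $\bar U=U(x_1,g^1)+U(x_2,g^2)$. Define
$$G_0:=\theta(s)\,\bar U+\alpha(s)\,\langle B(g),d\rangle+M(s)\,\|d\|^2.$$
For now the period is $5$. It consists of five phases of unit length, during each of which $\chi$ runs from $0$ to $1$.

| Phase | $M$ | $\theta$ | $\alpha$ |
|---|---|---|---|
| 1 | $\chi-1$ | $0$ | $0$ |
| 2 | $\chi$ | $0$ | $0$ |
| 3 | $1$ | $\Theta\chi$ | $0$ |
| 4 | $1-2\chi$ | $\Theta$ | $(1-M^2)/16$ |
| 5 | $-1$ | $\Theta(1-\chi)$ | $0$ |

We choose the parameters in the order $\Theta,\eta,\kappa,\delta,\epsilon_0$, and bound $\partial_sG_0$ at an $\epsilon_0$-stationary point.

**Phases 1 and 2.** Test stationarity by moving $y$ to $x$ in phase 1, and $x$ to $y$ in phase 2. This gives $2|M|\|d\|^2\le\epsilon_0$. By (1), $\partial_sG_0=\chi'\|d\|^2=O(\sqrt{\epsilon_0})$.

**Phase 3.** Here $\partial_sG_0=\Theta\chi'\bar U$. If both copies have $U_0\le\eta$, this is $O(\Theta\eta)$. Otherwise, use the direction from Lemma 7. The derivative of $\|d\|^2$ in that direction is at most $4\delta$, so
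$$\Theta\chi\,\eta/(320m^2)\le\epsilon_0+4\delta.$$
Then $\chi$ is negligible, and by (1) so is $\partial_sG_0$.

**Phase 5.** Since $\bar U\ge-4\kappa$, we have $\partial_sG_0\le O(\Theta\kappa)$.

**Phase 4.** The last two terms of $G_0$ have a polynomial gradient bound that does not depend on our parameters. Choose $\Theta$ so large that Lemma 7, applied with $1/100$ in place of $\eta$, forces $U_0\le1/100$ in both copies. Unless we obtain a solution, (8) holds. We have
$$\partial_sG_0=-2\chi'E,\qquad\text{where }E:=\|d\|^2-\tfrac18M\langle B,d\rangle.$$
We claim that $E\ge\alpha/64-\epsilon_0$. If $\|d\|\ge1/2$, then $E\ge\|d\|^2-\|d\|/4\ge1/8$, which suffices.

Otherwise, let $h:=\nabla_yG_0=\alpha B+2Md$.

- If $|y_j|\le3/4$, stationarity gives $|h_j|\le4\epsilon_0$.
- If $y_j>3/4$, it gives $h_j\ge-\epsilon_0$. Also $x_j>1/4$, so $B_j\le0$ by (8).
- The case $y_j<-3/4$ is symmetric.

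In each case $B_jh_j\le8\epsilon_0$. Therefore
$$2M\langle B,d\rangle=\langle B,h\rangle-\alpha\|B\|^2\le16\epsilon_0-\alpha/4,$$
which proves the claim.

**Conclusion.** In all phases, $\partial_sG_0$ has a negligible upper bound. On the middle third of phase 4, it is at most $-c$ for an absolute constant $c>0$. Add a fixed smooth periodic function of $s$ whose derivative is at most $c/2$ on that interval and is a small negative constant elsewhere. The total derivative is then bounded above by a negative constant. Rescale $s$, the function and $\epsilon_0$. ∎

### 7.5 Driving the paths

We add minimizing variables $u=(z,w,r)$, where $z\in[-2,2]^2$, $w\in[-1,2]^{2k}$ and $r\in[0,1]$. Write $z=\rho(\cos2\pi s,\sin2\pi s)$, with $s$ taken modulo one. We view $w$ as two registers of length $k$.

**The tubes.** For each vertex $v$, define two curves:
$$c_v^+(s):=\big(v,\ v+\chi(10s-1)(\mathsf S(v)-v)\big),\qquad s\in[-0.05,0.75],$$
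$$c_v^-(s):=\big(\mathsf P(v)+\chi(10s+2)(v-\mathsf P(v)),\ v\big),\qquad s\in[-0.35,0.05].$$
Let $\zeta^-$ rise smoothly from $0$ to $1$ on $[-0.35,-0.25]$ and fall back to $0$ on $[-0.05,0.05]$. Set $\zeta^+=1-\zeta^-$ and $\beta(q)=1-\chi(100q)$. Define
$$Z:=\sum_{\pm}\sum_v\zeta^\pm(s)\,\beta\big((\rho-1)^2+\|w-c_v^\pm(s)\|^2\big).$$

For each sign, at most one $v$ contributes, because one register must be within $0.1$ of $v$. We recover $v$ by smooth rounding, and multiply by a cutoff that vanishes wherever the rounding is inexact. Near the unit circle, smooth periodic functions of $s$ with polynomially bounded derivatives are shallow functions of $z$. To see this, use a partition of unity on four arcs, and on each arc recover $s$ from an arcsine. Thus $Z$ is shallow.

Near $s=0$, both curves of $v$ equal $(v,v)$. On the other overlap, $c_v^+=(v,\mathsf S(v))$ and $c_v^-=(\mathsf P(v),v)$. These match in pairs, except at solutions and at the start of $c_0^-\equiv0$. So, if $Z>0$ and no contributing vertex is a solution, then locally
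$$Z=\zeta(s)\beta(q),\qquad q=(\rho-1)^2+\|w-c(s)\|^2,\tag{9}$$
for one smooth curve $c$. Here $\zeta=1$ except on the *initial ramp*. On that ramp, $c=0$, $s\in[-0.35,-0.25]$ and $\zeta'\ge0$.

**The objective.** Let $\lambda$ be a small constant times $1/k$, and let $K$ be a large constant. Define
$$F_0:=\|z-e_1\|^2+\lambda\|w\|^2,\qquad F:=F_0+Kr\big(\tfrac12-Z\big).$$
Choose shallow cutoffs $\mu_\pm(z,w)\in[0,1]$ as follows.

- $\mu_+$ is $0$ for $Z\le0.8$ and $1$ for $Z\ge0.9$.
- $\mu_-$ is $0$ if $Z\notin[0.3,0.7]$ or $\|w\|\le1/4$. It is $1$ if $Z\in[0.4,0.6]$ and $\|w\|\ge1/2$.

For a large integer $\Lambda$, the objective is
$$f:=F+\frac K\Lambda\Big(\mu_+\,G(\Lambda s;x,g,y)+\mu_-\,G(-\Lambda s;x,g,y)\Big).$$
It is shallow, and its only maximizing variables are $y_1$ and $y_2$. The motor pushes forward in the core of each tube and backward on its wall.

*Proof of Proposition 4.* By Lemma 5, it suffices to recover a solution from an $\epsilon$-stationary point of $f$, where $\epsilon\le\epsilon_0/\Lambda^2$. Suppose that neither $g$ nor a vertex contributing to $Z$ yields one.

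At most one of $\mu_\pm$ is positive. If it is at least $1/\Lambda$, then $(x,g,y)$ is $\epsilon_0$-stationary for $G$, and Lemma 8 applies. Otherwise, its entire contribution to $\nabla_uf$ is at most $\mathrm{poly}/\Lambda$. In both cases, up to an error $\mathrm{poly}/\Lambda$, the gradient $\nabla_uf$ equals
$$\xi:=\nabla F+K\nu\,(\mu_--\mu_+)\nabla s\qquad\text{for some }\nu\ge1.$$
We show that $\xi$ violates stationarity by an inverse polynomial that does not depend on $\Lambda$. For large $\Lambda$, this is a contradiction.

**Case 1: $Z<0.4$.** Moving $r$ to zero shows that $r$ is negligible. So the $(z,w)$-gradient of $F$ is negligibly far from $\nabla F_0$.

If $\mu_->0$, moving $w$ to zero has derivative $-2\lambda\|w\|^2\le-\lambda/8$. If $\mu_-=0$, moving $(z,w)$ to $(e_1,0)$ has derivative $-2F_0$. This is $-\Omega(\lambda)$, since $Z\ge0.4$ on a ball of constant radius around $(e_1,0)$.

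In the remaining cases (9) holds, and $(z,w)$ is at a constant distance from the boundary of its box. It is then enough to find a direction in $(z,w)$ along which $\xi$ is not negligible. Consider the vector fields
$$T:=\partial_s+c'(s)\cdot\nabla_w,\qquad N:=(\rho-1)\partial_\rho+(w-c(s))\cdot\nabla_w.$$
They have polynomial length and satisfy $Tq=0$, $Ts=1$, $Nq=2q$ and $Ns=0$. Also
$$TF_0=4\pi\rho\sin2\pi s+2\lambda\,w\cdot c'.$$
By the choice of $\lambda$, the last term has magnitude at most $1$. Both $TF_0$ and $NF_0$ are $O(1)$.

**Case 2: the initial ramp.** Here $\|w\|\le0.1$, so $\mu_-=0$. Hence $\xi\cdot T\le4\pi\rho\sin2\pi s<-1$. In the cases below, $\zeta=1$ and $TZ=0$.

**Case 3: $Z\ge0.9$.** Here $\mu_+=1$, so $\xi\cdot T\le O(1)-K<-1$.

**Case 4: $0.6\le Z<0.9$.** Moving $r$ to one shows that $r\ge1/2$. On this range, $-q\beta'(q)$ is bounded below by a positive constant. So $\xi\cdot N=NF_0-2Krq\beta'(q)>1$.

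**Case 5: $0.4\le Z<0.6$.** Here $\mu_+=0$ and $q=\Omega(1)$. If $\|w\|\ge1/2$, then $\mu_-=1$ and $\xi\cdot T\ge K-O(1)>1$.

If $\|w\|<1/2$, the curve belongs to vertex $0$, and $s\in[-0.25,0.2]$. For $s\ge0.1$, we have $\xi\cdot T\ge4\pi\rho\sin(0.2\pi)-1>1$.

For $s<0.1$, we have $c=0$ and $\mu_-=0$. Put $\vartheta=2\pi s$, so that $|\vartheta|\le\pi/2$. Since $NZ\le0$,
$$\xi\cdot(N+sT)\ge2(\rho-1)(\rho-\cos\vartheta)+2\lambda\|w\|^2+2\rho\vartheta\sin\vartheta\ge2\lambda q.$$
The last step uses $|\rho-1|\le0.1$ and $\vartheta\sin\vartheta\ge1-\cos\vartheta$. This covers all cases. ∎

## 8 Complexity results for TBSGs

### 8.1 Three hard patterns

We define three patterns of size $m$.

- **Type I:** $m$ local players of one sign and three local players of the opposite sign.
- **Type II:** $m$ local players of one sign, and two further states $o\ne c$ with $R_{oc}\ne0$.
- **Type III:** two disjoint sets of $m$ players, called *sides*, with the following properties. Let $C$ be the set of all other states. The row of each player on a side is nonzero on $C$. Whenever $i$ and $j$ are on opposite sides, $R_i$ and $R_j$ are linearly independent on $C\cup\{j\}$.

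A type is *hard* if a PPAD-hard problem reduces in polynomial time to finding an inverse-polynomially accurate NE with $\gamma=1/2$, given any matrix over $\Sigma$ with a marked pattern of that type and of sufficient polynomial size.

**Proposition 5.** *Type I is hard.*

*Proof.* Let $f(x,y)$ be a quadratic from Proposition 4, with $x\in[0,1]^N$ and $y\in[0,1]^2$. Introduce copies $x'$ and $y'$. Obtain $\tilde f$ by replacing each square $x_i^2$ by $x_ix_i'$, and each $y_j^2$ by $y_jy_j'$. With $K=N+3$, set
$$\Psi:=\tilde f+K\,\omega\cdot(x-x')+K\,\xi\cdot(y-y'),\qquad\|\omega\|_1\le1,\quad\xi\in[-1,1]^2.$$

Each coordinate of $x$, $x'$ and $\xi$ is controlled by a two-action minimizing player. There are three maximizing players. The first two control $y_1$ and $y_2$. The third controls $(y',\omega)$, and her actions are the $8N$ vertices of this polytope.

The function $\Psi$ is affine in each player's variables. Every pair of players includes one who controls a single number, so their interaction is a single product $\ell_{ij}\ell_{ji}$. Apply Lemma 3 to $\Psi$ or $-\Psi$, according to the majority sign. It simulates this game, with the dissenters as the maximizers.

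Let $\epsilon'$ be the sum of the simulated regrets, and let $\Delta=\|x-x'\|_\infty$. The condition for $\omega$ gives $K\omega\cdot(x-x')\ge K\Delta-\epsilon'$. Moving $x'$ to $x$ then gives
$$-\epsilon'\le N\Delta-K\Delta+\epsilon',$$
so $\Delta\le\epsilon'$. The same argument with $\xi$ and $y'$ shows that $y-y'$ is negligible.

For any $x^*$, add the first-order conditions for moving both $x$ and $x'$ to $x^*$. The penalty terms cancel up to a negligible error, leaving the condition for $\nabla_xf\cdot(x^*-x)$. The argument for $y$ is identical. Thus $(x,y)$ is approximately stationary for $f$. ∎

Propositions 2 and 5, together with (F1), prove Theorem 2.

**Proposition 6.** *Type II is hard.*

*Proof.* We reduce from (F4). Player $o$ chooses a distribution $y$ on the rows of $A$. For each column $j$ and each $l\in[K]$, introduce two local players with two actions each. Write $x_{jl}$ and $x_{jl}'$ for their probabilities of action $1$. Their payoffs are, respectively,
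$$x_{jl}\Big(y_j-\frac lK+\frac{x'_{jl}}K\Big)\qquad\text{and}\qquad\frac{x'_{jl}}K\Big(x_{jl}-\frac12\Big).$$
Player $o$ receives $\frac1K\sum_{j,l}A_{aj}x'_{jl}$ for action $a$.

These payoffs have the form of Lemma 3. Let $i$ and $i'$ be the two local players for $(j,l)$. They share the product $x_{jl}x'_{jl}/K$. For their interaction with $o$, take
$$\ell_{oi}(a)=\mathbf 1[a=j],\quad\ell_{io}=x_{jl},\quad b_i=0,\qquad\ell_{oi'}(a)=A_{aj},\quad\ell_{i'o}=0,\quad b_{i'}=x'_{jl}/K.$$
If the local sign is negative, negate the local players' linear terms and one local factor in each of their products.

Suppose that all regrets are negligible. If $|y_j-l/K|\ge2/K$, then $x_{jl}$ is negligibly far from $\mathbf 1[y_j>l/K]$, and so is $x'_{jl}$. Hence $\frac1K\sum_lx'_{jl}=y_j+O(1/K)$. Player $o$'s payoff for $a$ is therefore $(Ay)_a+O(m/K)$. For large $K$, the distribution $y$ solves (F4). ∎

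**Proposition 7.** *Type III is hard.*

*Proof.* We reduce from (F3), identifying its two parts with the two sides. Let $x_j$ be player $j$'s probability of action $1$. Write player $i$'s advantage for action $1$ as $h_i+\sum_jJ_{ij}x_j$, where $j$ ranges over the opposite side.

For each player $j$, we construct an integer vector $g_j$, supported on $C\cup\{j\}$, such that
$$g_j\cdot R_j=0,\qquad g_j\cdot R_i\ne0\ \text{ for all }i\text{ opposite to }j.$$
For a single $i$, a nonzero $2\times2$ minor gives such a vector. Add these vectors one at a time, with coefficients in $[m+1]$. At each step, at most $m$ coefficients would make a required inner product vanish. So $g_j$ exists and has polynomial entries.

Choose $c(i)\in C$ with $R_{i,c(i)}\ne0$. Let $g_i'$ have entry $J_{ij}/(g_j\cdot R_i)$ at each opposite $j$. Give it one more entry, at $c(i)$, so that $g_i'\cdot R_i=0$. Put $d_i=g_i+\eta g_i'$. Make the states of $C$ passive, and set
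$$p_{i,1}=\delta d_i^++\delta^2t_i^+e_{c(i)},\qquad p_{i,0}=\delta d_i^-+\delta^2t_i^-e_{c(i)}.$$
Superscripts denote positive and negative parts, and the scalars $t_i$ are chosen below. Since $d_i\cdot R_i=0$, equation (2) gives
$$\frac{Q_i(1)-Q_i(0)}{\gamma\delta^2}=t_iR_{i,c(i)}+\gamma\sum_{j\notin C}d_i(j)\big(d_j^-\cdot R_i+x_j\,d_j\cdot R_i\big)+O(\delta\,\mathrm{poly}).$$

The coefficient of $x_j$ is zero when $j$ is on $i$'s side, including $j=i$. On the opposite side it is $\gamma\eta J_{ij}+O(\eta^2\mathrm{poly})$. Choose $t_i$ so that the constant term is $\gamma\eta h_i$. Taking $\eta$ and then $\delta$ small simulates the polymatrix game. ∎

### 8.2 The patterns are unavoidable

**Lemma 9.** *For every $m$ there is a $k$ such that the following holds. If $R$ is neither $k$-collinear nor diagonal with at most two dissenters, then it contains a pattern of size $m$.*

*Proof.* Suppose first that there are at least $2m+2$ local players. Then $m+1$ of them have the same sign. If $R$ is diagonal, it contains type I. Otherwise, choose $o\ne c$ with $R_{oc}\ne0$. Player $o$ is not local, and after discarding $c$ from the local players we obtain type II.

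Now suppose that there are fewer local players. Partition the nonzero rows that are not local into classes of parallel rows. If two classes have at least $m+2$ members each, choose two columns on which they are independent. Taking $m$ players from each class, avoiding those columns, gives type III.

Otherwise, since $R$ is not $k$-collinear, there are at least $(k-2m-2)/(m+1)$ classes. Take one representative from each. For each representative $i$, fix a column $c(i)\ne i$ with $R_{i,c(i)}\ne0$. Color a pair $\{i,j\}$ red if its rows are independent on the columns outside $\{i,j\}$, and in that case fix two columns that witness this. Color the other pairs blue.

Fix a size $t$. Among $n'$ representatives, a random $t$-subset contains a column fixed for one of its members or pairs with probability $O(t^3/n')$. So, for large $k$, some $t$-subset contains no such column. For large $t$, Ramsey's theorem gives a monochromatic subset $X$ of it, of size $2m+1$. If $X$ is red, we have type III.

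If $X$ is blue, its rows are nonzero and parallel on the columns outside $X$. Rescale them to agree there. For $j\in X$, any two rows other than row $j$ then agree in column $j$, because their pair is blue. Call this common value $w_j$.

At most one $j$ has rescaled diagonal entry equal to $w_j$, since two such rows would be equal. Discard that player, if there is one. Any two remaining rows $i$ and $j$ agree and are nonzero outside $X$, but differ in column $j$. They are therefore independent on the columns outside $X$ together with column $j$. This is type III. ∎

### 8.3 Combining the results

*Proof of Theorem 1.* The algorithmic statement follows from Propositions 1 and 2. One can check in polynomial time which of them applies.

Suppose that no suitable $k$ exists. By Lemma 9, one type of pattern occurs in $\mathcal R$ at arbitrarily large sizes. By Propositions 5–7 and (F1), it remains to produce, in time polynomial in $m$, a member of $\mathcal R$ with such a pattern of size $m$.

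Number the $m$ local players of a pattern, or the players on each side, by $[m]$. Attach a tuple of boundedly many states to each $(i,j)\in[m]^2$. The tuple lists the players numbered $i$ and $j$. For types I and II, it also lists the special states. For type III, it lists columns that witness the required nonzero entries and independence. The listed states certify the pattern. Restricting to a subset of $[m]$ certifies a smaller pattern, whose principal submatrix belongs to $\mathcal R$.

Color each increasing 4-tuple of indices by all equalities among the states attached to its pairs, and by all entries of $R$ between those states. There are finitely many colors, because $\Sigma$ is finite. Ramsey's theorem for 4-tuples gives arbitrarily large patterns in which all 4-tuples have the same color. Some color occurs for infinitely many sizes and hence, by restriction, for every $m\ge4$.

Any two listed states involve at most four indices. This one color therefore determines, up to relabeling, the entire matrix on the $O(m^2)$ listed states. The reduction stores the color and writes down the matrix in polynomial time. ∎
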